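\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\Op}{\operatorname{Op}}

\title{Prescribing the trajectory of skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution is truly positively skewed if its Fr\'echet $p$-mean $\nu_p$ increases with $p$. We show that every $C^\infty$ function on $[1,\infty)$ with positive derivative is exactly the function $p\mapsto\nu_p$ of infinitely many smooth unimodal densities, whose mode can also be prescribed. The same holds for every $C^\infty$ injective curve in $\R^d$ with nonvanishing velocity. On the line, the condition on the derivative is sharp: a smooth function with a critical point has arbitrarily small perturbations that come from no distribution. We also give an explicit increasing trajectory such that every distribution having it violates Kovchegov's stochastic dominance criterion at every $p$, and has moments that grow at least as fast as a tower of exponentials.
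\end{abstract}

\section{Introduction}\label{sec:intro}
The classical picture of a right-skewed unimodal distribution is the ordering
$$\mathrm{mode}~<~\mathrm{median}~<~\mathrm{mean}.$$
Kovchegov \cite{K} proposed to place the median and the mean in a continuum of centroids, and to ask that the whole continuum be ordered. In this paper we study which continua of centroids can occur.

For $p\geq1$ and $x\in\R^d$, put $k_p(x)=|x|^{p-2}x$, with $k_p(0)=0$.

\begin{Def}\label{def:mean}
Let $X$ be a random vector in $\R^d$ with $E[|X|^{p-1}]<\infty$. Its {\bf $p$-mean} $\nu_p$ is the solution $a$ of
\begin{equation}\label{eqn:balance}
U(a,p):=E\big[k_p(X-a)\big]=0.
\end{equation}
The function $p\mapsto\nu_p$ is the {\bf trajectory} of $X$.
\end{Def}
\noindent
Equation \eqref{eqn:balance} is the first order condition for minimizing $E[|X-a|^p]$. Its solution is unique for $p>1$, and also for $p=1$ if $X$ has an everywhere positive density. Here $\nu_1$ is the median (the spatial median if $d\geq 2$) and $\nu_2$ is the mean.

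\begin{Def}[\cite{K}]\label{def:TPS}
A real random variable is {\bf truly positively skewed} if its trajectory is strictly increasing. It is {\bf truly mode positively skewed} if, in addition, it is unimodal with mode $\nu_0<\nu_1$.
\end{Def}
\noindent
By \cite[Prop.~1]{K}, the third central moment is positive if and only if $\nu_2<\nu_4$. So true mode positive skewness makes all three of Pearson's coefficients positive whenever they exist.

The main tool in \cite{K} and in its sequel \cite{KNPW} compares the two tails. For real $X$, let
\begin{equation}\label{eqn:Delta}
\Delta_{a,p}(t)=E\big[(X-a)^{p-1};\,X>a+t\big]-E\big[(a-X)^{p-1};\,X<a-t\big].
\end{equation}
Suppose $X$ has density $f$. The density proportional to $x^{p-1}f(\nu_p+x)$ on $(0,\infty)$ stochastically dominates the one proportional to $x^{p-1}f(\nu_p-x)$ precisely when
\begin{equation}\label{eqn:SD}
\Delta_{\nu_p,p}(t)\geq0\qquad\text{for all }t>0.
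\end{equation}
Theorem~1 of \cite{K} states that strict dominance at every $p$ implies true positive skewness.

This leaves several questions. Does a truly skewed trajectory have any property beyond monotonicity, such as a bound on its growth, or analyticity when the density is smooth? Does it determine the distribution? Is \eqref{eqn:SD} necessary for true skewness? If not, can each increasing trajectory at least be produced by \emph{some} distribution that satisfies \eqref{eqn:SD}? We address these questions for the following class of curves. Throughout, smooth means $C^\infty$, up to the endpoints.

\begin{Def}\label{def:adm}
A curve $g:[1,\infty)\to\R^d$ is {\bf admissible} if it is smooth and injective, and $g'$ never vanishes. A smooth density $f$ on $\R^d$ is {\bf strictly unimodal with mode $m$} if $(x-m)\cdot\nabla f(x)<0$ for all $x\neq m$.
\end{Def}

In Sect.~\ref{sec:main} we prove that every admissible curve is the trajectory of a strictly unimodal Schwartz density with any given mode (Thm.~\ref{thm:main}). The equality $\nu_p=g(p)$ is exact and holds for all $p\geq1$ at once. Moreover, an arbitrarily small contamination gives the trajectory $g$ to any Schwartz density with median $g(1)$. Section~\ref{sec:ex} contains examples. In Sect.~\ref{sec:SD} we consider the admissible function
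\begin{equation}\label{eqn:gstar}
g_*(p)=p+\sum_{j=2}^\infty 2^{-j^3}\sin\big(2^{j^2}p\big).
\end{equation}
We prove that every distribution with this trajectory violates \eqref{eqn:SD} at every $p$, and we bound its moments from below by a tower of exponentials (Thm.~\ref{thm:SD}). In Sect.~\ref{sec:crit} we show that, for $d=1$, the freedom given by Thm.~\ref{thm:main} is lost as soon as $g'$ has a zero (Thm.~\ref{thm:crit}). Earlier work is discussed in Sect.~\ref{sec:dis}.

We begin with a simple example showing that some condition on $g'$ is needed.

\begin{ex}[An increasing function that is not a trajectory]\label{ex:flat}
Let $g(p)=\sgn(p-3)\,e^{-1/|p-3|}$, with $g(3)=0$. This function is smooth and strictly increasing. Suppose it is the trajectory of $X$. Near $(0,3)$, the function $U(a,p)$ is Lipschitz in $a$, so
$$|U(0,p)|=|U(0,p)-U(g(p),p)|\leq C|g(p)|.$$
Thus $U(0,p)$, which is analytic for $p>1$, has a zero of infinite order at $p=3$. It therefore vanishes identically. This means $\nu_p=0$ for all $p>1$, a contradiction.
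\end{ex}

\section{Prescribed trajectories via duality}\label{sec:main}

\begin{thm}\label{thm:main}
Let $d\geq1$, let $g:[1,\infty)\to\R^d$ be admissible, and let $m\in\R^d$.
\begin{itemize}
\item[(a)] There is a strictly unimodal Schwartz probability density with mode $m$ such that $\nu_p=g(p)$ for all $p\geq1$.
\item[(b)] Let $f_1$ be a Schwartz probability density with median $g(1)$, and let $0<\varepsilon<1$. There is a strictly unimodal Schwartz probability density $f_2$ with mode $m$ such that $(1-\varepsilon)f_1+\varepsilon f_2$ has $\nu_p=g(p)$ for all $p\geq1$.
\end{itemize}
\end{thm}

By translation, we assume $m=0$. Once $g$ is fixed, the problem is linear in the density. For a Schwartz function $h$, define
$$Th(p)=\int k_p\big(x-g(p)\big)\,h(x)\,dx=\int k_p(x)\,h\big(x+g(p)\big)\,dx.$$
The second expression shows that $Th$ is smooth on $[1,\infty)$. We look for a unimodal solution of $Tf=0$. We will first show that $T$ is onto when $p$ is restricted to a compact interval and $h$ may change sign. Then we will obtain unimodal solutions by a separation argument, and add up infinitely many of them.

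\subsection{The singular part of the kernel}
Fix a smooth real radial function $\kappa(\xi)$ that vanishes near $0$ and equals $1$ for $|\xi|\geq1$. Let $\rho$ be the Schwartz function with Fourier transform $1-\kappa$, and put $\tilde k_p=k_p*\rho$. Then $\tilde k_p(x)$ is smooth in $(x,p)$. Locally uniformly in $p$, each of its derivatives is bounded by a constant times $(1+|x|)^{p-1}$ times a power of $\log(2+|x|)$.

We have $k_p=p^{-1}\nabla|x|^p$. By the formula for the Fourier transform of $|x|^p$ (see \cite{GS}), the Fourier transform of $k_p$ equals $-c(p)\,i\xi\,|\xi|^{-d-p}$ away from the origin, where
$$c(p)=-\frac{2^{p+d}\,\pi^{d/2}\,\Gamma\big((p+d)/2\big)}{p\,\Gamma(-p/2)}.$$
The function $c$ is smooth on $(0,\infty)$. Its zeros are the even integers, and they are simple. Writing $h=(h-\rho*h)+\rho*h$, we obtain, for Schwartz $h$,
\begin{equation}\label{eqn:split}
\int k_p(x-a)h(x)\,dx=\frac{c(p)}{(2\pi)^d}\int e^{ia\cdot\xi}\,\frac{\kappa(\xi)}{|\xi|^{d+p}}\,\widehat{\nabla h}(\xi)\,d\xi+\int\tilde k_p(x-a)h(x)\,dx.
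\end{equation}

Along an admissible curve, $p$ is a function of $a$, so the first term becomes a pseudodifferential operator. Let $\Psi^N$ be the class of operators
$$\Op(\sigma)u(a)=(2\pi)^{-d}\int e^{ia\cdot\xi}\sigma(a,\xi)\hat u(\xi)\,d\xi,\qquad |\partial_\xi^\alpha\partial_a^\beta\sigma|\leq C_{\alpha\beta}(1+|\xi|)^{N-|\alpha|}.$$
We use the following standard facts \cite[Sect.~18.1]{H3}.
\begin{itemize}
\item An operator in $\Psi^N$ maps each Sobolev space $H^s$ boundedly into $H^{s-N}$. It becomes smoothing when placed between two cutoff functions whose supports are a positive distance apart.
\item If $\Op(\sigma_i)\in\Psi^{N_i}$ for $i=1,2$, then $\Op(\sigma_1)\Op(\sigma_2)$ has symbol
$\sum_{|\alpha|<n}\frac{(-i)^{|\alpha|}}{\alpha!}\partial_\xi^\alpha\sigma_1\,\partial_a^\alpha\sigma_2$,
up to an operator in $\Psi^{N_1+N_2-n}$.
\item An operator in $1+\Psi^{-1/2}$ has an inverse in $\Psi^0$ modulo $\Psi^{-\infty}$.
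\end{itemize}

\begin{lem}\label{lem:symbol}
Let $q,\chi\in C_c^\infty(\R^d)$ be real, and let
$$A=\Op\big(\kappa(\xi)|\xi|^{-d-q(a)}\big),\qquad B=\Op\big(\kappa(\xi)|\xi|^{d+q(a)}\big).$$
Then $A,B\in\Psi^N$ for some $N$, and the compositions satisfy
$$A\,\partial_j\,\chi\,B-\chi\,\partial_j\in\Psi^{1/2},\qquad BA-1\in\Psi^{-1/2}.$$
\end{lem}
\begin{proof}
Derivatives in $a$ produce only bounded factors and powers of $\log|\xi|$, so $N=d+\max|q|+1$ will do. Apply the composition formula to $A\partial_j$ and $\chi B$, with $n>2N+1$. The term with $\alpha=0$ is $i\xi_j\chi\kappa^2$. In every other term the factors $|\xi|^{\pm q(a)}$ cancel. What remains for $|\xi|\geq1$ is a finite sum of expressions $b(a)H(\xi)\log^l|\xi|$, with $b\in C_c^\infty$ and $H$ homogeneous of degree $1-|\alpha|\leq0$. These have order $1/2$. The computation for $BA$ is the same, with leading term $\kappa^2$ and degrees $-|\alpha|\leq-1$.
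\end{proof}

Now fix $I=[1,Q]$ with $Q\geq 2$, and let $\mathcal V$ be the Fr\'echet space $C^\infty(I;\R^d)$. We regard $Th$ as an element of $\mathcal V$ by restriction.

\begin{lem}\label{lem:codim}
There is $R_0$ such that the image under $T$ of the real smooth functions supported in $\{|x|\leq R_0\}$ has finite codimension in $\mathcal V$.
\end{lem}
\begin{proof}
Extend $g|_I$ to an embedding of a slightly larger open interval, and choose a smooth orthonormal frame $n_1,\dots,n_{d-1}$ normal to it. Then $x=g(t)+\sum z_in_i(t)$ defines coordinates $(t,z)$ near $g(I)$. If $d=1$, the variables $z$ are absent. Choose $q,\chi\in C_c^\infty(\R^d)$ with $q=t$ and $\chi=1$ near $g(I)$, and take $A,B$ from Lemma~\ref{lem:symbol}.

We first construct a linear operator $L$, bounded from $H^s(I;\R^d)$ to $H^{s+(d+1)/2}(\R^d)$ for every $s\geq2$, such that
\begin{equation}\label{eqn:lift}
(\nabla Lv)\circ g=v\quad\text{on }I.
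\end{equation}
Put $u_0(t)=\int_1^tv\cdot g'$ and $u_i=v\cdot n_i$ for $1\leq i<d$. Extend these functions to $\R$ by a linear operator that is bounded on all Sobolev spaces of nonnegative order (\cite[Ch.~VI]{Stein} and interpolation). Thus $u_0\in H^{s+1}$ and $u_i\in H^s$. Take a real $\chi_0\in C_c^\infty(\R^{d-1})$ equal to $1$ near $0$, and define $u(t,z)$ by its Fourier transform in $t$:
$$\hat u(\tau,z)=\chi_0\big(\sqrt{1+\tau^2}\,z\big)\Big(\hat u_0(\tau)+\sum_iz_i\,\hat u_i(\tau)\Big).$$
Then $u(t,0)=u_0(t)$ and $\partial_{z_i}u(t,0)=u_i(t)$. Plancherel's theorem and scaling in $z$ give
$$\|u\|_{H^{s+(d+1)/2}}\leq C_s\Big(\|u_0\|_{H^{s+1}}+\sum_i\|u_i\|_{H^s}\Big).$$
Let $Lv$ be $u$ multiplied by a cutoff that is supported in the coordinate neighborhood and equals $1$ near $g(I)$. This gives \eqref{eqn:lift}.

Put $Gv=\chi BLv$. For $v\in\mathcal V$, this function is smooth and supported in the support of $\chi$. It is real, since the symbol of $B$ is real and even in $\xi$. By \eqref{eqn:split} and \eqref{eqn:lift},
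$$TGv=c\,(v+Kv)+Sv,$$
where
$$Kv=\big((A\nabla\chi B-\chi\nabla)Lv\big)\circ g,\qquad Sv(p)=\int\tilde k_p\big(x-g(p)\big)\,Gv(x)\,dx.$$
Restriction to a curve costs $(d-1)/2$ derivatives, by the trace theorem. So Lemma~\ref{lem:symbol} shows that $K$ maps $H^s(I)$ boundedly into $H^{s+1/2}(I)$ for all $s\geq2$. The operator $S$ maps $H^2(I)$ continuously into $\mathcal V$, because $\tilde k_p$ is smooth and $Gv$ lies in a fixed Sobolev space and has support in a fixed compact set.

It remains to deal with the zeros of $c$. Let $\Pi v$ be the Lagrange polynomial that interpolates $v$ at the even integers in $I$. The zeros are simple, so $v\mapsto(v-\Pi v)/c$ is continuous on $\mathcal V$. With $K_1=K+c^{-1}(1-\Pi)S$, we have
$$TG=c\,(1+K_1)+\Pi S.$$
The operator $K_1$ also maps $H^s(I)$ boundedly into $H^{s+1/2}(I)$ for all $s\geq2$. Hence it is compact on $H^2(I)$, and $(1+K_1)H^2(I)$ has finite codimension. If $v\in H^2(I)$ and $(1+K_1)v$ is smooth, then $v$ is smooth, by induction on $s$. Therefore $(1+K_1)\mathcal V$ has finite codimension in $\mathcal V$. So does $c\mathcal V=\ker\Pi$, while $\Pi S$ has finite rank. It follows that $TG\mathcal V$ has finite codimension.
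\end{proof}

\subsection{The effect of distant mass}
Let $\mathcal U$ be the convex cone of all $h\in C_c^\infty(\R^d)$ with $x\cdot\nabla h(x)\leq0$ everywhere. Such functions are nonnegative. Fix a radial $\psi\in\mathcal U$ with $\psi(x)=2-|x|^2$ for $|x|\leq1$. Fix also a smooth radial $\omega\geq0$, not identically zero, supported in $\{1/2\leq|x|\leq1\}$. We take $\omega$ so small that
$$\phi^\theta(x)=\psi(x)+(\theta\cdot x)\,\omega(x)$$
belongs to $\mathcal U$ for each $\theta\in\{\pm e_1,\dots,\pm e_d\}$. By symmetry,
$$\int k_p(x)\phi^\theta(x)\,dx=w(p)\,\theta,\qquad\text{where}\quad w(p)=\frac1d\int|x|^p\omega(x)\,dx>0.$$
For $r\geq1$, let $\phi_r^\theta(x)=r^{-d}\phi^\theta(x/r)$. Then $\phi_r^\theta\in\mathcal U$, and
\begin{equation}\label{eqn:dilate}
T\phi_r^\theta(p)=r^{p-1}\,\Phi^\theta\big(g(p)/r,\,p\big),
\end{equation}
where $\Phi^\theta(a,p)=\int k_p(x)\phi^\theta(x+a)\,dx$ is smooth and $\Phi^\theta(0,p)=w(p)\theta$.

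A continuous linear functional $\Lambda$ on $\mathcal V$ is given by distributions $\Lambda_1,\dots,\Lambda_d$ on $\R$ (in the sense of generalized functions) supported in $I$. Its support is the union of their supports. The next lemma says that the functions $\phi_r^\theta$ detect the right end of this set.

\begin{lem}\label{lem:far}
Let $\Lambda\neq0$ be a continuous linear functional on $\mathcal V$, and let $b$ be the largest point of its support. Then
\begin{equation}\label{eqn:asym}
\Lambda(T\phi_r^\theta)=\Lambda\big(r^{p-1}w(p)\theta\big)+O(r^{b-3/2}),\qquad r\geq1.
\end{equation}
Moreover, for every $\beta<b$,
\begin{equation}\label{eqn:sup}
\sup_{r\geq1,\ \theta}\ r^{1-\beta}\,\Lambda(T\phi_r^\theta)=+\infty.
\end{equation}
\end{lem}
\begin{proof}
For some $N$, the functional $\Lambda$ is bounded by the $C^N$ norm on $I\cap[1,b+1/4]$. By \eqref{eqn:dilate}, this norm of $T\phi_r^\theta-r^{p-1}w\theta$ is $O\big(r^{b-7/4}(1+\log r)^N\big)$. This proves \eqref{eqn:asym}.

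It suffices to prove \eqref{eqn:sup} for $b-1/2<\beta<b$. Suppose the supremum is finite. Using \eqref{eqn:asym} with both $\theta=e_j$ and $\theta=-e_j$, we see that
$$F_j(z)=\Lambda_j\big(e^{z(p-\beta)}w(p)\big)$$
is bounded for real $z\geq0$. This function is entire of exponential type, and is $O((1+|z|)^N)$ on the imaginary axis. Apply the Phragm\'en--Lindel\"of principle to $F_j(z)/(1+z)^N$ in the first and fourth quadrants. It follows that $F_j(z)=O((1+|z|)^N)$ in the right half-plane. By the Paley--Wiener--Schwartz theorem \cite[Thm.~7.3.1]{H1}, $w\Lambda_j$ is supported in $(-\infty,\beta]$. Since $w>0$ and $j$ is arbitrary, this contradicts $\beta<b$.
\end{proof}

Let $\mathcal H_R$ be the Fr\'echet space of real smooth functions $h$ supported in $\{|x|\leq R\}$ with $\nabla h(0)=0$.

\begin{lem}\label{lem:onto}
For sufficiently large $R$, the map $T:\mathcal H_R\to\mathcal V$ is onto and open.
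\end{lem}
\begin{proof}
For $R\geq R_0$, the range has finite codimension by Lemma~\ref{lem:codim}. A continuous linear map between Fr\'echet spaces with this property has closed range. The annihilators of the ranges are finite-dimensional spaces that decrease with $R$. Their intersection is zero by \eqref{eqn:sup}, because each $\phi_r^\theta$ belongs to some $\mathcal H_R$. Hence the annihilator is zero for large $R$, and $T$ is onto. It is open by the open mapping theorem.
\end{proof}

\subsection{Unimodal solutions}
For integers $n\geq1$, let
$$\|h\|_n=\sum_{|\alpha|\leq n}\int(1+|x|)^{n-1}\,|\partial^\alpha h(x)|\,dx.$$
These norms increase with $n$ and define the topology of the Schwartz space. The following proposition is the key step. In it, $v$ may be arbitrarily large on $(n,n+1]$.

\begin{prop}\label{prop:step}
Let $n\geq1$ be an integer and let $I=[1,n+1]$. Suppose $v\in\mathcal V$ vanishes on $[1,n]$. Then for every $\varepsilon>0$ there is $h\in\mathcal U$ with $\|h\|_n<\varepsilon$ and $Th=v$ on $I$.
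\end{prop}
\begin{proof}
Consider the convex set $\mathcal C=\{Th:\,h\in\mathcal U,\ \|h\|_n<\varepsilon\}\subset\mathcal V$. Take $R$ from Lemma~\ref{lem:onto}, and let $h_0(x)=\lambda\psi(x/R)$, with $\lambda>0$ so small that $\|h_0\|_n<\varepsilon$. For $|x|\leq R$ we have $x\cdot\nabla h_0=-2\lambda|x|^2/R^2$. On the other hand, $|x\cdot\nabla h|\leq C\|h\|_{C^2}|x|^2$ for $h\in\mathcal H_R$. So $h_0+h\in\mathcal U$ and $\|h_0+h\|_n<\varepsilon$ for all $h$ in a neighborhood of $0$ in $\mathcal H_R$. By Lemma~\ref{lem:onto}, $\mathcal C$ has nonempty interior.

Suppose $v\notin\mathcal C$. By the Hahn--Banach theorem, there is a continuous linear functional $\Lambda\neq0$ with $\Lambda\leq\Lambda(v)$ on $\mathcal C$. Since $\mathcal U$ is a cone,
\begin{equation}\label{eqn:sep}
\Lambda(Th)\leq\varepsilon^{-1}\Lambda(v)\,\|h\|_n\qquad\text{for all }h\in\mathcal U.
\end{equation}
We have $\|\phi_r^\theta\|_n=O(r^{n-1})$. Thus \eqref{eqn:sup} fails for $\beta=n$, and so $\Lambda$ is supported in $[1,n]$. We claim that $\Lambda(v)=0$.

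\medskip\noindent
{\bf Case i:} $n\geq2$. Here $v$ and all its derivatives vanish on the support of $\Lambda$. This implies $\Lambda(v)=0$ by \cite[Thm.~2.3.3]{H1}.

\medskip\noindent
{\bf Case ii:} $n=1$. Each $w\Lambda_j$ is a finite combination of derivatives of the point mass $\delta_1$. So $\Lambda_j(r^{p-1}w)$ is a polynomial in $\log r$, whose degree is the order of the highest derivative present. By \eqref{eqn:asym} and \eqref{eqn:sep}, with $\theta=\pm e_j$, this polynomial is bounded for $r\geq 1$. Hence $\Lambda_j$ is a multiple of $\delta_1$. As $v(1)=0$, the claim follows.

\medskip\noindent
Now \eqref{eqn:sep} gives $\Lambda(T\phi_r^\theta)\leq0$ for all $r$ and $\theta$, which contradicts \eqref{eqn:sup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v:[1,\infty)\to\R^d$ be smooth with $v(1)=0$, and let $\varepsilon>0$. Apply Prop.~\ref{prop:step} successively to $v-T(h_1+\dots+h_{n-1})$, for $n=1,2,\dots$ We obtain $h_n\in\mathcal U$ with
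$$\|h_n\|_n<2^{-n}\varepsilon\qquad\text{and}\qquad T(h_1+\dots+h_n)=v\ \text{ on }[1,n+1].$$
The series $h=\sum h_n$ converges in the Schwartz space, and its sum satisfies
\begin{equation}\label{eqn:global}
h\geq0,\qquad x\cdot\nabla h\leq0,\qquad\int h<\varepsilon,\qquad Th=v\ \text{ on }[1,\infty).
\end{equation}

(a) By \eqref{eqn:dilate}, $T\phi_r^\theta(1)\to w(1)\theta$ as $r\to\infty$. Fix $r$ so large that the convex hull of these $2d$ vectors contains a neighborhood of the origin. Let $\varphi$ be a centered Gaussian density. Since $|T\varphi(1)|\leq1$, there are $\lambda_\theta\geq0$, bounded independently of $\varphi$, such that
\begin{equation}\label{eqn:f0}
f_0=\varphi+\sum_\theta\lambda_\theta\,\phi_r^\theta
\end{equation}
satisfies $Tf_0(1)=0$. Take $h$ from \eqref{eqn:global} with $v=-Tf_0$, and let $f$ be $f_0+h$ divided by its integral. Then $f$ is a strictly unimodal Schwartz density with mode $0$, it is everywhere positive, and $Tf=0$.

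(b) By assumption, $Tf_1(1)=0$. Take $h$ from \eqref{eqn:global} with $v=-(1-\varepsilon)Tf_1$. With $f$ from part (a), define $f_2$ by
$$\varepsilon f_2=h+\Big(\varepsilon-\int h\Big)f.$$
Then $f_2$ is a strictly unimodal Schwartz probability density with mode $0$, and $T\big((1-\varepsilon)f_1+\varepsilon f_2\big)=0$.
\end{proof}

\begin{cor}\label{cor:many}
For every admissible $g$ and every $m$, there are infinitely many strictly unimodal Schwartz densities with mode $m$ and trajectory $g$. If $d=1$, $g'>0$ and $m<g(1)$, they are all truly mode positively skewed.
\end{cor}
\begin{proof}
Apply Thm.~\ref{thm:main}(b) with $\varepsilon=1/2$ and with $f_1$ proportional to \eqref{eqn:f0}. As the covariance of $\varphi$ tends to zero, the value of the mixture at its mode tends to infinity.
\end{proof}

\section{Examples of prescribed trajectories}\label{sec:ex}
\subsection{Log-normal trajectory}
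Let $X$ be standard log-normal. Its mode is $e^{-1}$, and $\nu_p=e^{(p-1)/2}$ by \cite[Thm.~2]{K}. By Cor.~\ref{cor:many}, infinitely many unimodal densities, positive on the whole line, share with $X$ its mode and all its $p$-means for $p\geq1$.

Next, let $f_1$ be the density of $2-X$. It is a Schwartz function with median $1$ and with a strictly decreasing trajectory. Apply Thm.~\ref{thm:main}(b) with $m=2-e^{-1}$ and $\varepsilon=0.01$. The unimodal density $0.99f_1+0.01f_2$ has exactly the trajectory of $X$, although 99 percent of its mass is the mirror image of $X$.

\subsection{Spiral trajectory}
For $d\geq2$, it is proposed in \cite[Sect.~5]{K} to regard the trajectory as a ``tailbone'' of the distribution. The limit of its unit tangent vector, when it exists, is taken there as the asymptotic direction of skewness.

The curve $g(p)=(p-1)(\cos p,\sin p)$ is admissible and starts at the origin. Apply Thm.~\ref{thm:main}(b) with $m=0$ and with $f_1$ the standard Gaussian density on $\R^2$. We obtain strictly unimodal Schwartz densities, arbitrarily close to $f_1$ in total variation, for which every unit vector is a limit point of the direction of skewness.

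\section{True skewness without stochastic dominance}\label{sec:SD}
The function $g_*$ in \eqref{eqn:gstar} is smooth, with $|g_*(p)-p|<2^{-7}$ and $|g_*'(p)-1|<1/10$. By Cor.~\ref{cor:many}, it is the trajectory of a truly mode positively skewed Schwartz density. The next theorem applies to this density, and to every other distribution with the same trajectory. Put $\tow(0)=1$ and $\tow(n+1)=e^{\tow(n)}$.

\begin{thm}\label{thm:SD}
Let $X$ be a real random variable with all moments finite, and suppose $\nu_p=g_*(p)$ for all sufficiently large $p$.
\begin{itemize}
\item[(a)] For every $a_0\in\R$ and $p_0\geq1$, the function $\Delta_{a_0,p_0}(t)$ in \eqref{eqn:Delta} takes both positive and negative values at arbitrarily large $t$. In particular, the dominance condition \eqref{eqn:SD} fails for every $p\geq1$.
\item[(b)] $E\big[|X|^{5n}\big]\geq\tow(n)$ for all sufficiently large integers $n$.
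\end{itemize}
\end{thm}

The proof compares two estimates for the balance function \eqref{eqn:balance} at complex $p$. The oscillations of $g_*$ force it to be very large, while dominance would keep it small. For $s\geq3$, let
$$y(s)=\log E\big[(|X|+s)^{s-2}\big].$$
This function is finite and nondecreasing. Also $y(s)\geq(s-2)\log s$, so $s=o(y(s))$. Using principal values of the powers, define
$$U_s(a,p)=E\big[(X-a)^{p-1};\,X>s+2\big]-E\big[(a-X)^{p-1};\,X<s-2\big].$$
This is holomorphic for complex $a$ with $|a-s|<2$ and all complex $p$. Let
$$M(s)=\max\big\{|U_s(a,p)|:\ a,p\in\mathbb C,\ |a-s|\leq1,\ |p-s|\leq1/y(s)\big\}.$$

\begin{lem}\label{lem:large}
Under the assumptions of Thm.~\ref{thm:SD}, $\log M(s)\geq2^{y(s)^{1/4}}$ for all sufficiently large $s$.
\end{lem}
\begin{proof}
Write $y=y(s)$, with $s$ large. For real $p\in[s,s+1/2]$ we have $|g_*(p)-s|<1$ and $U(g_*(p),p)=0$. On the event omitted from $U_s$, we have $|X-g_*(p)|\leq3$. Therefore
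\begin{equation}\label{eqn:small}
|U_s(g_*(p),p)|\leq3^s,\qquad p\in[s,s+1/2].
\end{equation}

Next, let $a\in[s-1,s+1]$ and $p\geq s$ be real. The event $\Omega=\{|X-s|>s/2\}$ has probability at least $1/2$. On $\Omega$, we have $|X-a|\geq|X-s|/2\geq(|X|+s)/10$. Off $\Omega$, we have $|X|+s\leq5s/2$. So the complement of $\Omega$ contributes to $e^y$ at most $(5/2)^{s-2}$ times as much as $\Omega$ does. Hence
\begin{equation}\label{eqn:slope}
-\partial_aU_s(a,p)\geq E\big[|X-a|^{s-2};\,\Omega\big]\geq30^{-s}e^y\geq e^{y/2}.
\end{equation}

Put $J=\lfloor y^{1/4}\rfloor$ and $\delta=2^{-J^2}$, so that $4\delta\leq1/y$. Let $g_J$ be obtained from \eqref{eqn:gstar} by keeping only the terms with $j\leq J$. On the complex disc $|p-s|\leq4\delta$, each sine in $g_J$ has modulus at most $e^4$. Thus $|g_J(p)-s|\leq4\delta+2^{-7}e^4<1$ there. It follows that
$$F(p)=U_s\big(g_J(p),p\big)$$
is holomorphic on this disc and bounded by $M(s)$.

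Let $p_1<p_2<\cdots$ be the points of $[s,s+\delta]$ where $\sin(2^{(J+1)^2}p)=\pm1$. There are at least $2^{2J+1}/\pi-1$ of them. The numbers $g_*(p_i)-g_J(p_i)$ alternate in sign, and
$$|g_*(p_i)-g_J(p_i)|\geq\tfrac12\,2^{-(J+1)^3}\geq e^{-y/8},$$
since $(J+1)^3=O(y^{3/4})$. By \eqref{eqn:small} and \eqref{eqn:slope}, the numbers $F(p_i)$ also alternate in sign, and $|F(p_i)|\geq e^{3y/8}-3^s\geq1$. So $F$ has at least $2^{2J-1}$ zeros within distance $\delta$ of $p_1$. Jensen's formula on the disc $|p-p_1|\leq3\delta$ gives
$$2^{2J-1}\log3\leq\log M(s)-\log|F(p_1)|\leq\log M(s).$$
Finally, $2J-1\geq y^{1/4}$ for large $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SD}]
(a) Write $\Delta=\Delta_{a_0,p_0}$. Suppose that, for some $t_0\geq1$, either $\Delta\geq0$ on $[t_0,\infty)$ or $\Delta\leq0$ on $[t_0,\infty)$. For complex $p$, let
$$W(p)=E\big[\sgn(X-a_0)\,|X-a_0|^{p-1};\ |X-a_0|>t_0\big].$$
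By Fubini's theorem,
$$W(p)=t_0^{p-p_0}\Delta(t_0)+(p-p_0)\int_{t_0}^\infty t^{p-p_0-1}\Delta(t)\,dt.$$
Let $s$ be large, put $s'=s+1/y(s)$, and take complex $a,p$ with $|a-s|\leq1$ and $|p-s|\leq1/y(s)$. Below, $C$ denotes constants that do not depend on $s,a,p$. We have $|p-p_0|\leq s'-p_0$ and $\operatorname{Re}p\leq s'$. Since $\Delta$ does not change sign, it follows that
\begin{equation}\label{eqn:ridge}
|W(p)|\leq|W(s')|+C^s.
\end{equation}

We claim that
\begin{equation}\label{eqn:compare}
|U_s(a,p)-W(p)|\leq C^se^{y(s')}.
\end{equation}
On $\{|X|\leq2s\}$, each of the two integrands has modulus at most $e^{\pi/2}(3s+1)^s\leq C^se^{y(s')}$. On $\{\pm X>2s\}$, the integrands are the values of the function $z\mapsto\pm(\pm(X-z))^{p-1}$ at $z=a$ and $z=a_0$. On the segment between these two points, $\pm(X-z)$ has real part at least $1$ and modulus at most $2(|X|+s')$. Integrating the derivative in $z$ along the segment, we see that the integrands differ by at most $C^s(|X|+s')^{s'-2}$. This proves \eqref{eqn:compare}.

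Use \eqref{eqn:compare} at $(a,p)=(g_*(s'),s')$, together with \eqref{eqn:small}, to get $|W(s')|\leq C^se^{y(s')}$. Then \eqref{eqn:ridge} and \eqref{eqn:compare} give $M(s)\leq C^se^{y(s')}$. By Lemma~\ref{lem:large},
$$y\big(s+1/y(s)\big)\geq2^{y(s)^{1/4}}-Cs\geq2y(s)$$
for all $s\geq s_0$, where $s_0$ is large. Put $s_{n+1}=s_n+1/y(s_n)$. Then $y(s_n)\geq2^ny(s_0)$, and consequently $s_n\leq s_0+2/y(s_0)$ for all $n$. This is impossible, as $y$ is finite and nondecreasing.

(b) Bounding the integrand of $U_s$ by its modulus gives
$$M(s)\leq e^{\pi/2}E\big[(|X|+s+2)^s\big]\leq e^{2+y(s+2)}.$$
By Lemma~\ref{lem:large}, $y(s+2)\geq2^{y(s)^{1/4}}-2$ for large $s$. Applying this twice, we get $y(s+4)\geq e^{y(s)}$ for large $s$. Hence $y(5n+2)\geq\tow(n)$ for large $n$. In other words,
$$e^{\tow(n)}\leq E\big[(|X|+5n+2)^{5n}\big]\leq2^{5n}\Big(E\big[|X|^{5n}\big]+(5n+2)^{5n}\Big),$$
which implies the claim.
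\end{proof}

Part (b) also limits how far Thm.~\ref{thm:main} can be improved. The Schwartz class cannot be replaced there by densities with bounded support, with stretched exponential tails, or even with log-normal tails.

\section{Functions with a critical point}\label{sec:crit}
Let $d=1$. If $g'$ never vanishes, then Thm.~\ref{thm:main} applies to $g$ and to all its sufficiently small smooth perturbations on a given bounded interval. We now show that no other smooth function has this stability.

\begin{thm}\label{thm:crit}
Let $g:[1,\infty)\to\R$ be smooth, with $g'(p_0)=0$ for some $p_0\geq1$, and let $Q>p_0$. There are smooth functions $\eta$, vanishing on $[Q,\infty)$ and arbitrarily close to $0$ in $C^\infty([1,Q])$, such that no random variable with $E[|X|^{Q-1}]<\infty$ has $\nu_p=g(p)+\eta(p)$ for all $p\in(1,Q)$.
\end{thm}
\begin{proof}
After a first, arbitrarily small, perturbation we may assume that $g'$ takes both signs on $(1,Q)$. Then there is an interval of values that $g$ takes at least twice on $(1,Q)$. By Sard's theorem, we can choose distinct $p_1,p_2\in(1,Q)$ with $g(p_1)=g(p_2)$, $g'(p_1)\neq0$ and $p_1\notin\mathbb Z$. We will show that the passage through this value at $p_1$ restricts the passage at $p_2$.

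Choose a compact interval $I_1\subset(1,Q)\setminus\{p_2\}$ around $p_1$ on which $g'$ and $c$ do not vanish. Let $J_1$ be the interior of $g(I_1)$, and let $J_2\subset J_1$ be a compact interval around $g(p_1)$. Choose a compact interval $I_2\subset(1,Q)\setminus I_1$ around $p_2$ such that $g(I_2)$ lies in the interior of $J_2$. For an integer $n$, let $\mathcal M_n$ be the set of probability measures $\mu$ with $\int|x|^{Q-1}d\mu\leq n$ whose trajectory equals $g$ on $I_1$.

Take $q\in C_c^\infty(\R)$ equal to the inverse of $g|_{I_1}$ on $J_1$, and let $A,B$ be as in Lemma~\ref{lem:symbol}. For $\mu\in\mathcal M_n$, formula \eqref{eqn:split} gives
\begin{equation}\label{eqn:reg}
(A\mu')(a)=-\frac1{c(q(a))}\int\tilde k_{q(a)}(x-a)\,\mu(dx)
\end{equation}
as generalized functions on $J_1$. To justify this, truncate and mollify $\mu$. The approximations converge to $\mu$ in $H^{-1}(\R)$, and their integrals against $k_{q(a)}(\cdot-a)$ and $\tilde k_{q(a)}(\cdot-a)$ converge boundedly on $J_1$.

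As $\mu$ ranges over $\mathcal M_n$, the right side of \eqref{eqn:reg} stays bounded in $C^\infty(J_1)$, and $\mu'$ stays bounded in $H^{-2}(\R)$. Since $BA\in1+\Psi^{-1/2}$, there is an operator $B_1\in\Psi^N$ with $B_1A-1\in\Psi^{-\infty}$. Write $\mu'=B_1A\mu'-(B_1A-1)\mu'$, and split $A\mu'$ by a cutoff supported in $J_1$ and equal to $1$ near a given compact subset. It follows that $\mu'$ stays bounded in $C^\infty(J_1)$. Thus every $\mu\in\mathcal M_n$ has a smooth density on $J_1$. This density and each of its derivatives are bounded on compact subsets of $J_1$, uniformly in $\mu\in\mathcal M_n$.

Now split $\mu$ by a cutoff that is supported in $J_1$ and equals $1$ near $J_2$. We see that $U(a,p)=\int k_p(x-a)\,\mu(dx)$ is smooth on $J_2\times I_2$, with each derivative bounded uniformly in $\mu\in\mathcal M_n$. The density bound and the moment bound give a constant $C_n$ with
$$\mu\{x:\ 1/C_n\leq|x-a|\leq C_n\}\geq1/2\qquad\text{for }a\in J_2.$$
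So $-\partial_aU=(p-1)\int|x-a|^{p-2}\mu(dx)$ has a positive lower bound on $J_2\times I_2$, also uniformly in $\mu\in\mathcal M_n$.

Let $\mathcal W$ be the Fr\'echet space of smooth functions supported in $I_2$. Let $\mathcal W_0$ be the open neighborhood of $0$ consisting of those $\eta$ for which $(g+\eta)(I_2)$ lies in the interior of $J_2$. Let $\mathcal B_n$ be the set of $\eta\in\mathcal W_0$ such that $g+\eta$ is the trajectory on $(1,Q)$ of some $\mu\in\mathcal M_n$. Differentiating the identity $U(g(p)+\eta(p),p)=0$ repeatedly, we find that each derivative of $\eta$ is bounded uniformly over $\mathcal B_n$. Every nonempty open subset of $\mathcal W$ is unbounded in some $C^l$ norm, so $\mathcal B_n$ is nowhere dense.

By Baire's theorem, there are $\eta\in\mathcal W_0\setminus\bigcup_n\mathcal B_n$ arbitrarily close to $0$. Since $\eta=0$ on $I_1$, a distribution with trajectory $g+\eta$ and finite moment of order $Q-1$ would belong to some $\mathcal M_n$. Hence there is no such distribution.
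\end{proof}

\section{Discussion}\label{sec:dis}
Theorems~\ref{thm:main} and \ref{thm:crit} single out true skewness from a new direction. A smooth real function is a trajectory, and remains one under all small perturbations on bounded intervals, exactly when its derivative has a strict constant sign. Theorem~\ref{thm:SD} shows that the stochastic dominance method reaches only some of these functions. A sentence in \cite[Sect.~5]{K} describes dominance as a consequence of true positive skewness, although only the opposite implication is proved there. This converse is false. It stays false if we ask for dominance at just one $p$, only in the far tails, and for just one of the distributions with the given trajectory.

\bigskip\noindent
We turn to earlier work. For $p=1$, condition \eqref{eqn:SD} is the tail comparison that van Zwet \cite{Z} used for the mean-median-mode inequality; see MacGillivray \cite{M} for related orderings. The paper \cite{KNPW} proves that trajectories are continuously differentiable for $p>1$, studies their limits as $p\to\infty$, and establishes true skewness for further families. Cox \cite{C} found the sharp bound for $|\nu_p-\nu_2|$ in terms of the $L^p$ norm of $X-\nu_p$. The closest realization result known to us is due to Elezi \cite{E}. For finitely many points on a geodesic, he bounds the number of returns of a nonconstant trajectory to a given point, and shows that any finite set of return exponents greater than $1$ can be prescribed. We know of no earlier result that prescribes the whole trajectory.

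Several ideas in the proofs come from other subjects. Dipierro, Savin and Valdinoci \cite{DSV} showed that distant data allow solutions of a nonlocal equation to approximate arbitrary functions locally. Ghosh, Salo and Uhlmann \cite{GSU} proved approximation results of this kind by the Hahn--Banach theorem. Proposition~\ref{prop:step} follows that duality strategy, but needs an exact solution that is also unimodal and small. Pseudodifferential operators of variable order go back to Unterberger and Bokobza \cite{UB}. The iteration that ends the proof of Thm.~\ref{thm:SD}(a) is the argument of Borel's growth lemma; see \cite{Hay}. For integer moments, the analogues of our flexibility results are Dur\'an's theorem \cite{D} that every sequence is the moment sequence of a (signed) Schwartz function, and Heyde's observation \cite{Hey} that moments do not determine the log-normal distribution.

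\bigskip\noindent
Some questions remain. We have not characterized the trajectories of distributions that satisfy \eqref{eqn:SD}, and we have not treated $p\in(0,1)$. Also, our construction depends on distant mass. We do not know whether two different distributions with bounded support can share a nonconstant trajectory.

\begin{thebibliography}{99}
\bibitem{C} D.~C. Cox, A sharp inequality for the $p$-center of gravity of a random variable, {\it Proc. Amer. Math. Soc.} 93 (1985), 106--110.
\bibitem{DSV} S. Dipierro, O. Savin and E. Valdinoci, All functions are locally $s$-harmonic up to a small error, {\it J. Eur. Math. Soc.} 19 (2017), 957--966.
\bibitem{D} A.~J. Dur\'an, The Stieltjes moments problem for rapidly decreasing functions, {\it Proc. Amer. Math. Soc.} 107 (1989), 731--741.
\bibitem{E} A. Elezi, Sharp rigidity of hyperbolic $p$-barycenters, arXiv:2611.32847 (2026).
\bibitem{GS} I.~M. Gel'fand and G.~E. Shilov, {\it Generalized Functions}, Vol.~1, Academic Press, 1964.
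\bibitem{GSU} T. Ghosh, M. Salo and G. Uhlmann, The Calder\'on problem for the fractional Schr\"odinger equation, {\it Anal. PDE} 13 (2020), 455--475.
\bibitem{Hay} W.~K. Hayman, {\it Meromorphic Functions}, Clarendon Press, 1964.
\bibitem{Hey} C.~C. Heyde, On a property of the lognormal distribution, {\it J. Roy. Statist. Soc. Ser. B} 25 (1963), 392--393.
\bibitem{H1} L. H\"ormander, {\it The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{H3} L. H\"ormander, {\it The Analysis of Linear Partial Differential Operators III}, Springer, 1985.
\bibitem{K} Y. Kovchegov, A new life of Pearson's skewness, {\it J. Theoret. Probab.} 35 (2022); arXiv:2009.10305.
\bibitem{KNPW} Y. Kovchegov, A. Negr\'on, C. Pertel and C. Wang, Extensions of true skewness for unimodal distributions, arXiv:2209.11139 (2022).
\bibitem{M} H.~L. MacGillivray, Skewness and asymmetry: measures and orderings, {\it Ann. Statist.} 14 (1986), 994--1011.
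\bibitem{Stein} E.~M. Stein, {\it Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{UB} A. Unterberger and J. Bokobza, Les op\'erateurs pseudo-diff\'erentiels d'ordre variable, {\it C. R. Acad. Sci. Paris} 261 (1965), 2271--2273.
\bibitem{Z} W.~R. van Zwet, Mean, median, mode II, {\it Statist. Neerlandica} 33 (1979), 1--5.
\end{thebibliography}

\end{document}
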